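\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Nonlinear Parametrization\\ for Adaptive Observers of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately an adaptive observer can predict the output of a system in observer form when no excitation is assumed. The output and the unknown parameters have known bounds. Of these parameters, $p$ enter nonlinearly, with H\"older smoothness $k$, and the others enter linearly. Observers are deterministic, have a bounded finite-dimensional state, and must tolerate round-off errors in it. For every $r>0$ and $q>r+p/k$ we construct such an observer, of hybrid type, whose prediction errors are $q$-summable whenever the disturbances are $r$-summable. It uses no dead zone and no bound on the disturbances. For $q<r+p/k$ the corresponding gain inequality cannot be achieved by any such observer, already for one time-invariant first-order system with process and measurement noise. The threshold does not depend on the number of linear parameters. For an explicit $C^\infty$ system with one parameter, the inequality is achievable if and only if $q>r$. Thus, for these observers, the finite $L_2$ gain of linear adaptive estimation does not extend to all smooth parametrizations.
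\end{abstract}

\section{Introduction}

Adaptive observers estimate the state and parameters of a system recursively, using a fixed number of internal variables. They were developed for systems that are linear in the parameters \cite{BG,Mar}. The basic guarantee of linear adaptive estimation needs no excitation: the energy of the prediction error is at most a constant plus a multiple of the energy of the disturbance \cite{HSK}. Convergence of the parameters is deduced afterwards, if the data are exciting.

Many models are nonlinear in some of their parameters. Special adaptation laws cover convex, concave and monotone parametrizations \cite{ASL,TPL,Ort}. For general smooth parametrizations, the energy bound for the gradient algorithm in \cite{HSK} is only local. Tyukin, Steur, Nijmeijer and van Leeuwen \cite{TSNL} dispensed with these structural restrictions by coupling a conventional observer to a search over the nonlinear parameters. Under persistency of excitation, and with a dead zone matched to a known bound on the disturbance, their estimates reach a neighborhood of the parameters indistinguishable from the true ones. Their simulations indicated that the cost of estimation is governed by the nonlinear parameters much more than by the linear ones, and they asked whether a model has a best parametrization.

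Other strategies are available. Supervisory banks of observers reach a prescribed accuracy under excitation \cite{Chong}. Moving horizon estimation gives practical bounds on the state error without excitation \cite{MKZ}. Online learning with unrestricted memory gives finite cumulative error on disturbance-free data \cite{DMM} and logarithmic regret on arbitrary data \cite{CBL}. To our knowledge, it has not been determined whether an observer of finite order can always retain the guarantee of the linear theory, or what should replace it.

In this paper we answer both questions for deterministic observers that have a bounded state and tolerate round-off. Let $E_j$ and $\Delta_j$ be the sizes of the prediction error and of the disturbance in the $j$th time window. Leaving out the round-off term, the guarantee in question is
\[
\sum_{j<J}E_j^{\,q}\le c\Big(1+\sum_{j<J}\Delta_j^{\,r}\Big)\qquad\text{for all }J.
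\]
The linear theory gives $q=r=2$. We consider the systems of \cite{TSNL} with bounded output and $p$ nonlinear parameters of smoothness $k$. In the worst case over this class, the critical exponent is
\[
q=r+p/k .
\]
Every larger exponent is attained, with no excitation of either the linear or the nonlinear parameters. For a suitable time-invariant system, no smaller exponent is attained, whatever the architecture and the order of the observer. Moreover, $q=r$ is impossible for the $C^\infty$ system
\begin{equation}\label{eq:example}
\dot x=-x+e^{-|\ln u|^{3/2}}\cos(2\pi\lambda/u)+\xi,\qquad \lambda\in[0,1],\quad u\in[0,\tfrac12].
\end{equation}

Our observer takes from \cite{TSNL}, and originally from \cite{Mart}, the idea of a search driven by the error. It searches at many scales and repeats each fine search many times, so that a small disturbance cannot cheaply dislodge a good coarse estimate. Linear parameters are handled by a standard determinant argument, as in bounds on the eluder dimension \cite{RVR}. The negative results adapt ideas from learning with limited memory. Woodruff, Zhang and Zhou \cite{WZZ} proved that a deterministic learner with little memory does essentially no better than enumerating a finite set of experts. Their experts may give arbitrary advice, whereas a fixed smooth system offers only a small family of responses, each cheap to store. Overcoming this restriction is the main step in our lower bound. The analysis of \eqref{eq:example} uses the idea behind Raz's bound for parity learning \cite{Raz}: a small memory cannot single out many unlikely samples.

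Section \ref{sec:notation} fixes notation and Section \ref{sec:problem} formulates the problem. The results are stated in Section \ref{sec:main}, and the first two theorems are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:disc} discusses their scope, Section \ref{sec:example} treats system \eqref{eq:example}, and Section \ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Notation}\label{sec:notation}

\begin{itemize}
\item $|\cdot|$ is the maximum norm of a vector, the cardinality of a finite set, or the Lebesgue measure of a subset of $[0,1]$.
\item $\|\cdot\|$ is a Euclidean or $L_2$ norm, or the induced operator norm. Symmetric matrices are ordered as quadratic forms, and $I$ is the identity matrix.
\item Time is divided into windows $I_j=[j,j+1)$, $j=0,1,\dots$. Any other window length reduces to this one by rescaling time. Functions on $I_j$ are identified with functions on $[0,1)$.
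\item $c$ denotes positive constants that may change from line to line. They do not depend on the trajectory, the horizon or the running indices.
\item $\mathcal K$ is the class of continuous strictly increasing functions on $[0,\infty)$ that vanish at zero.
\item The density of a subset of a finite set is the fraction of the elements that it contains.
\end{itemize}

\section{Preliminaries and problem formulation}\label{sec:problem}

\subsection{Linear parametrization}

We recall the classical estimate, cf.\ \cite{HSK}. Suppose that the residuals $F_j(\theta')=F_j(\theta)+\Phi_j(\theta'-\theta)$ take values in a Hilbert space, that $\theta$ lies in a known box, and that $\gamma\|\Phi_j\|^2\le1$ for some $\gamma>0$. Let $\hat\theta_{j+1}$ be the projection of $\hat\theta_j-\gamma\Phi_j^*F_j(\hat\theta_j)$ onto the box. Expanding the square gives
\[
\|\hat\theta_{j+1}-\theta\|^2\le\|\hat\theta_j-\theta\|^2-\tfrac\gamma2\|F_j(\hat\theta_j)\|^2+2\gamma\|F_j(\theta)\|^2 .
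\]
If $\hat\theta_{j+1}$ is then displaced within the box by a round-off error $d_j$, the left-hand side changes by at most $c|d_j|$. Hence
\begin{equation}\label{eq:lms}
\sum_{j<J}\|F_j(\hat\theta_j)\|^2\le c\Big(1+\sum_{j<J}\|F_j(\theta)\|^2+\sum_{j<J}|d_j|\Big).
\end{equation}
We seek the nonlinear counterpart of this inequality.

\subsection{Systems considered}

Following \cite{TSNL}, consider
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=Ax+f(t,w,y,u)+\xi(t),\qquad y=C^Tx+\nu(t),\\
f(t,w,y,u)&=\Psi(t,\lambda,y,u)\theta+g(t,\lambda,y,u).
\end{aligned}
\end{equation}
Here $x\in\R^n$, the pair $A,C$ is known and observable, and $\Psi,g$ are known. The unknown parameter is $w=(\lambda,\theta)\in\Omega=[0,1]^p\times[0,1]^m$, with $p\ge1$ and $m\ge0$. The scalar signals $u$ and $y$ are measured. If $f$ is Lipschitz in its third argument, a dependence on $C^Tx$ in place of $y$ can be absorbed in $\xi$.

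A trajectory on $[0,\infty)$ is \emph{admissible} if $u$ is measurable, $\xi$ is locally integrable, $\nu$ is locally square integrable, and $y(t)\in\mathcal D_y$, $u(t)\in\mathcal D_u$. The intervals $\mathcal D_y,\mathcal D_u$ are bounded and known. The size of the disturbance in a window is
\[
\Delta_j=\int_{I_j}|\xi(t)|\,dt+\|\nu\|_{L_2(I_j)} .
\]

\begin{assume}\label{as:smooth}
Let $k>0$ and $\kappa=\lceil k\rceil-1$. The functions $\Psi,g$ and their derivatives in $\lambda$ of order at most $\kappa$ are continuous and bounded. The derivatives of order $\kappa$ are H\"older in $\lambda$ with exponent $k-\kappa$, uniformly in $t,y,u$.
\end{assume}

The Lipschitz parametrizations of \cite{TSNL} correspond to $k=1$.

\subsection{Problem formulation}

Without excitation the parameters need not be identifiable, so we judge a model by how well it explains the next window of data. Let $P$ be the orthogonal projector in $L_2(0,1)$ onto the orthogonal complement of the free responses $C^Te^{At}x_0$, $x_0\in\R^n$. For an integrable forcing $\hat f:I_j\to\R^n$ put
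\begin{equation}\label{eq:res}
\mathcal R_j[\hat f]=P\Big(y(t)-\int_j^tC^Te^{A(t-\tau)}\hat f(\tau)\,d\tau\Big),\qquad
F_j(w')=\mathcal R_j\big[f(\cdot,w',y,u)\big].
\end{equation}
Thus $\|\mathcal R_j[\hat f]\|$ is the output error on $I_j$ of the model $\dot{\hat x}=A\hat x+\hat f$, started from its best initial state. The true parameter satisfies $\|F_j(w)\|\le c\Delta_j$.

\begin{defn}\label{def:obs}
An \emph{observer of finite order} consists of a bounded set $Z\subset\R^N$, an initial state $z_0\in Z$, and maps $U_j$ with values in $Z$. Its state obeys
\[
z_{j+1}=U_j\big(z_j,\,y|_{I_j},\,u|_{I_j}\big)+d_j,
\]
where the \emph{round-off error} $d_j$ is any vector for which $z_{j+1}\in Z$. At time $j$ the observer issues an estimate $\hat w_j\in\Omega$ determined by $j$ and $z_j$. Its model is $\hat f_j=f(\cdot,\hat w_j,y,u)$, and its \emph{prediction error} is $E_j=\|\mathcal R_j[\hat f_j]\|$.

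When $f$ does not depend on $y$, as in our negative results, we also allow $\hat f_j$ to be any integrable function determined by $j$, $z_j$ and $u|_{I_j}$.
\end{defn}

No regularity of $U_j$ is required. The definition therefore covers differential, sampled and hybrid observers with a bounded invariant state set.

\begin{defn}\label{def:gain}
Let $q,r>0$. The observer has \emph{finite $(q,r)$-gain} if there are $a,c>0$ such that
\begin{equation}\label{eq:gain}
\sum_{j<J}E_j^{\,q}\le c\Big(1+\sum_{j<J}\Delta_j^{\,r}+\sum_{j<J}|d_j|^a\Big)
\end{equation}
for all $J$, all $w\in\Omega$, all admissible trajectories and all round-off errors.
\end{defn}

The exponent $a$ may be arbitrarily small. Some tolerance of round-off is needed to give finite order a meaning, since one exact real number can encode an entire record of data. By \eqref{eq:lms}, finite $(2,2)$-gain is attainable when $\lambda$ is absent. The problem is to find which gains are attainable when it is present.

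\begin{rem}
Suppose $k\ge1$. Consider an observer $\dot{\hat x}=A\hat x+Le+f(t,\hat w,y,u)$ with a constant gain $L$, output error $e=C^T\hat x-y$, and an estimate $\hat w(t)\in\Omega$ satisfying $|\dot{\hat w}|\le c|e|$. Freezing $\hat w$ and removing the injection at time $j$ changes $\hat x$ on $I_j$ by at most $c\int_{I_j}|e|$. Hence $E_j\le c\|e\|_{L_2(I_j)}$, and lower bounds on $E_j$ apply to the usual output error too.
\end{rem}

\section{Main results}\label{sec:main}

\subsection{Observer definition}\label{sec:def}

Fix $r>0$ and $q>r+p/k$. The observer has two parts. Subsystem $\mathcal S_a$ runs during each window and summarizes the data in a matrix. Subsystem $\mathcal S_w$ acts at the end of the window and conducts the search.

\medskip\noindent\emph{Subsystem $\mathcal S_a$.}
For $w'=(\lambda',\theta')\in\Omega$, let $\mu(w')\in[0,1]^D$ list the monomials in $\lambda'$ of degree at most $\kappa$, starting with $1$, and their products with each component of $\theta'$. Then $\|\mu(w')\|^2\le D$. Along the measured signals, the Taylor polynomial of $f$ of degree $\kappa$ in $\lambda'$ about $\hat\lambda_j$ has the form $\Gamma_j(t)\mu(w')$, where $\Gamma_j$ is known and uniformly bounded. On $I_j$ the subsystem computes
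\[
\dot X=AX+\Gamma_j(t),\quad X(j)=0,\qquad \varphi^T=y\cdot(1,0,\dots,0)-C^TX,
\]
\[
Y=\int_{I_j}e^{A^T(t-j)}C\varphi^T\,dt,\qquad G_j=\int_{I_j}\varphi\varphi^T\,dt-Y^TW^{-1}Y,
\]
where $W=\int_0^1e^{A^Tt}CC^Te^{At}\,dt$. The matrix $G_j$ is the Gram matrix of the components of $P\varphi$. Consequently $\mu(w')^TG_j\mu(w')$ is the squared norm of the residual \eqref{eq:res} of the Taylor model. By Taylor's formula there is a known constant $B$ such that
\begin{equation}\label{eq:G}
\begin{gathered}
0\le G_j\le B^2I,\qquad \mu(\hat w_j)^TG_j\mu(\hat w_j)=E_j^2,\\
\mu(w)^TG_j\mu(w)\le B^2\big(\Delta_j+|\lambda-\hat\lambda_j|^k\big)^2 .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Scales.}
Choose $\eta\in(0,1)$ so that
\begin{equation}\label{eq:b}
2b:=(1-\eta)^2q-r-p/k>0 .
\end{equation}
Put $h_0=\eps_0=1$ and, for $i\ge1$,
\[
h_i=2^{-\lceil n_0(1+\eta)^i\rceil},\qquad \eps_i=h_i^k,\qquad
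R_i=\big\lceil(\eps_{i-1}/\eps_i)^r\big\rceil,\qquad L_i=1+3D\log_2(1/\eps_i).
\]
Take $n_0\ge1/\eta$ so large that $\eps_1\le1/2$ and, for all $i\ge1$,
\begin{equation}\label{eq:n0}
1+L_i(B^2\eps_i^{-2}+2D)\le\eps_i^{-3},\qquad D+L_i(4B^2+2D^2)\le\eps_i^{-2\eta}.
\end{equation}
Since $n_0\eta\ge1$ and $1/(1+\eta)\ge1-\eta$, we also have
\begin{equation}\label{eq:ratio}
h_i\le h_{i-1}/2,\qquad \eps_{i-1}\le c\,\eps_i^{1-\eta}\qquad(i\ge1).
\end{equation}

\medskip\noindent\emph{The search tree.}
Each node of level $i$ carries a closed dyadic cube of side $h_i$. The root has level $0$ and carries $[0,1]^p$. To form the ordered list of children of a node of level $i-1$, list the subcubes of side $h_i$ of its cube and \emph{repeat this list $R_i$ times}. Repeated occurrences are distinct nodes. The number $\mathcal N_i$ of nodes of level $i$ satisfies
\begin{equation}\label{eq:nodes}
\eps_i^{-r}\le R_1\cdots R_i\le2^i\eps_i^{-r},\qquad
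\mathcal N_i=h_i^{-p}R_1\cdots R_i\le2^i\eps_i^{-r-p/k}.
\end{equation}

A \emph{stack} of depth $l\ge0$ is a list $(v_1,S_1),\dots,(v_l,S_l)$. The nodes $v_1,\dots,v_l$ form a path descending from the root $v_0$. Each \emph{register} $S_i$ is a symmetric integer $D\times D$ matrix with $I\le S_i\le\eps_i^{-3}I$. A point $w'\in\Omega$ is \emph{feasible} for the stack if $\lambda'$ lies in the cube of $v_l$ and
\begin{equation}\label{eq:feas}
\mu(w')^TS_i\mu(w')\le\eps_i^{-2\eta},\qquad i=1,\dots,l .
\end{equation}
A stack is feasible if it has a feasible point. The empty stack is feasible, and the observer starts from it.

\medskip\noindent\emph{Subsystem $\mathcal S_w$.}
At time $j$ the stack is feasible, and $\hat w_j$ is its lexicographically least feasible point. If $E_j=0$, the stack is left unchanged. Otherwise the \emph{level of the window} is the least $i\ge1$ with $E_j>\eps_i^{1-\eta}$, and the following rules are applied.
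\begin{enumerate}
\item[R1)] \emph{Update.} If $i\le l$, round the entries of $G_j/\eps_i^2$ to the nearest integers, preserving symmetry, and add $DI$. The resulting matrix $\tilde G$ satisfies
\begin{equation}\label{eq:round}
G_j/\eps_i^2\le\tilde G\le G_j/\eps_i^2+2DI .
\end{equation}
Replace $S_i$ by $S_i+\tilde G$ if $S_i+\tilde G\le\eps_i^{-3}I$. Otherwise reset $S_i$ to $I$.
\item[R2)] \emph{Extension.} If $i>l$, extend the path through first children down to level $i$. The new registers equal $I$.
\item[R3)] \emph{Advance.} While the stack is infeasible, repeat the following. Remove the last entry for as long as its node is the last child of its parent. If the stack becomes empty, a \emph{lap} is completed. Otherwise replace the last remaining node by its next sibling, with register $I$.
\end{enumerate}
Rule R3 terminates, because it moves forward through finitely many nodes and the empty stack is feasible.

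\medskip\noindent\emph{The state.}
The stack is stored in one real number. An entry of level $i$ is specified by its register and by the position of its node among its siblings. Number these possibilities $1,\dots,K_i-1$, and use the digit $0$ at levels beyond the depth of the stack. Put $\zeta_0=1$ and $\zeta_i=\zeta_{i-1}/(2K_i)$. The \emph{code} of a stack with digits $s_1,s_2,\dots$ is $\sum_i2s_i\zeta_i\in[0,1]$.

We take $Z=[0,1]$. Let $Z_0$ be the set of codes of feasible stacks. A state $z_j\in Z_0$ is read as the stack that it encodes. Any other state is read, by a fixed rule, as a feasible stack whose code is within $\dist(z_j,Z_0)+2^{-j}$ of $z_j$. The map $U_j$ reads the stack, applies R1--R3 and returns the code of the result. The filters of $\mathcal S_a$ restart in every window, so nothing else is carried over.

\subsection{Asymptotic properties and their optimality}

\begin{thm}\label{thm:upper}
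Let system \eqref{eq:sys} satisfy Assumption \ref{as:smooth}, and let $r>0$ and $q>r+p/k$. Then the observer of Section \ref{sec:def} has finite $(q,r)$-gain.
\end{thm}

Under a windowed form of nonlinear persistency of excitation, this gives exact reconstruction.

\begin{cor}\label{cor:pe}
In the setting of Theorem \ref{thm:upper}, suppose that $\sum_j\Delta_j^r$ and $\sum_j|d_j|^a$ are finite. Then $E_j\to0$. Suppose also that, for a set $\mathcal E\subset\Omega$ containing $w$ and a function $\beta\in\mathcal K$,
\[
\|F_j(w')-F_j(w)\|\ge\beta\big(\dist(w',\mathcal E)\big)\quad\text{for all large $j$ and all $w'\in\Omega$.}
\]
Then $\dist(\hat w_j,\mathcal E)\to0$. If $\mathcal E=\{w\}$, then also $\sup_{I_j}|\hat x-x|\to0$, where $\hat x$ is the best-fitting trajectory on $I_j$ of the model with parameter $\hat w_j$.
\end{cor}

The next theorem shows that the threshold in Theorem \ref{thm:upper} cannot be lowered.

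\begin{thm}\label{thm:lower}
For every integer $p\ge1$ and every $k>0$ there is a system
\begin{equation}\label{eq:scalar}
\dot x=-x+g(\lambda,u)+\xi,\qquad y=x+\nu,
\end{equation}
with $\lambda\in[0,1]^p$, $\mathcal D_u=[0,1]$ and $\mathcal D_y=[-1,1]$, that has the following properties. The function $g$ and each of its derivatives in $u$ satisfy Assumption \ref{as:smooth}. For every $r>0$ and $0<q<r+p/k$, no observer of finite order has finite $(q,r)$-gain.
\end{thm}

The proof of Theorem \ref{thm:lower} uses rapidly switching inputs and a small measurement noise. Neither is needed to exclude the classical case $q=r$.

\begin{thm}\label{thm:example}
Consider system \eqref{eq:example}, with its nonlinearity set to zero at $u=0$, and with $y=x+\nu$ and $\mathcal D_y=[-1,1]$. An observer of finite order with finite $(q,r)$-gain exists if and only if $q>r$. This remains true if attention is restricted to $\nu=0$ and to smooth inputs with $|\dot u|\le1$.
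\end{thm}

\begin{rem}\label{rem:avg}
The proofs of both negative statements divide \eqref{eq:gain} by $J$ and let $J\to\infty$. They therefore remain valid if the constant $1$ in \eqref{eq:gain} is replaced by any function of $J$ that is $o(J)$.
\end{rem}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The proof has three parts. The first describes the registers and the effect of round-off. The second bounds the errors in terms of the number of laps. The third shows that each lap requires a fixed amount of disturbance or round-off.

\medskip\noindent\emph{Part 1.}
A \emph{fault of level $i$} occurs at time $j\ge1$ if the stack read at time $j$ differs from the stack just produced by the rules, and the first difference is at level $i$. By the reading rule, the codes of these two stacks are at most $2|d_{j-1}|+2^{-j}$ apart.

\begin{lem}\label{lem:code}
There is $c_1>0$ such that the codes of two stacks that first differ at level $i$ are at least $\eps_i^{c_1}$ apart.
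\end{lem}

A fault of level $i$ at time $j$ thus implies
\begin{equation}\label{eq:fault}
\eps_i^{c_1}\le2|d_{j-1}|+2^{-j}.
\end{equation}

A \emph{visit} to a node begins when the node is put on the stack and ends when it is removed. By convention, a fault of level $i$ ends all visits at levels $i$ and deeper, and begins new visits to the nodes that then occupy those levels. Within a visit, the register changes only by R1. Call a register of level $i$ \emph{clean} if it began the visit at $I$ and all its updates came from windows with $\Delta_j\le\eps_i$.

\begin{lem}\label{lem:reg}
A register of level $i$ is updated at most $2L_i$ times during a visit. If it is clean and the cube of its node contains $\lambda$, then $\mu(w)^TS_i\mu(w)\le\eps_i^{-2\eta}$.
\end{lem}

\medskip\noindent\emph{Part 2.}
Consider the windows $j<J$. Let $\mathcal L$ be the number of laps completed in them, and let $\mathcal F_i$ be the number of faults of level at most $i$.

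Order the nodes depth first, with each parent before its children. Let $\pi_i\in[0,\mathcal N_i]$ count the nodes of level $i$ that come no later than the last node of the stack. For the empty stack, this last node is the root. Rules R2 and R3 move the last node forward, except when a lap is completed. Every visit at level $i$ that they begin increases $\pi_i$ by at least one. A fault of level greater than $i$ leaves $\pi_i$ unchanged. Hence $\pi_i$ decreases at most $\mathcal L+\mathcal F_i$ times. Including the visits begun by faults, there are at most
\[
\mathcal N_i(1+\mathcal L+\mathcal F_i)+\mathcal F_i\le2\mathcal N_i(1+\mathcal L+\mathcal F_i)
\]
visits at level $i$.

A window of level $i$ either updates the register of that level or begins a visit there. By Lemma \ref{lem:reg}, each visit accounts for at most $2L_i+1$ such windows. In each of them
\[
E_j\le c\,\eps_i^{(1-\eta)^2}.
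\]
For $i\ge2$ this follows from $E_j\le\eps_{i-1}^{1-\eta}$ and \eqref{eq:ratio}. For $i=1$ it follows from $E_j^2\le B^2D$.

The sequence $2^iL_i\eps_i^b$ is bounded. Using \eqref{eq:b} and \eqref{eq:nodes}, we obtain
\begin{equation}\label{eq:errors}
\sum_{j<J}E_j^q\le c\sum_{i\ge1}\eps_i^{b}(1+\mathcal L+\mathcal F_i)
\le c\Big(1+\mathcal L+\sum_{\rm faults}\eps_i^{b}\Big).
\end{equation}
In sums over faults, $i$ denotes the level of the fault. The last step uses $\sum_{i'\ge i}\eps_{i'}^b\le c\eps_i^b$, which follows from \eqref{eq:ratio}.

\medskip\noindent\emph{Part 3.}
Fix nested dyadic cubes $Q_0\supset Q_1\supset\cdots$, of sides $h_0,h_1,\dots$, all containing $\lambda$. Call a node of level $i$ \emph{true} if its cube is $Q_i$. A true node of level $i-1$ has exactly $R_i$ true children.

Consider one completed lap. Mark a node if either of the following happens during this lap:
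\begin{enumerate}
\item[M1)] it has level $i$, and its register is updated from a window with $\Delta_j>\eps_i$;
\item[M2)] it is the node $v_{i-1}$ of the stack when a fault of level $i$ occurs. For $i=1$ this is the root.
\end{enumerate}
We claim that every infinite branch of true nodes, starting at the root, contains a marked node.

Suppose that a branch $v_0^*,v_1^*,\dots$ contains none. We show that the following two properties hold throughout the lap.
\begin{enumerate}
\item[P1)] Either the path of the stack is an initial segment of the branch, or at the first level $i$ where they differ, $v_i$ is an earlier sibling of $v_i^*$.
\item[P2)] The registers of the nodes shared by the stack and the branch are clean.
\end{enumerate}
Both hold for the empty stack at the start of the lap. Rule R1 preserves them because the branch is unmarked. Rule R2 preserves them because it adds first children with registers $I$.

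At a fault of level $i$ the node $v_{i-1}$ is marked, so it is not on the branch. The path has therefore left the branch at a level smaller than $i$. These levels are unchanged by the fault, so P1 and P2 persist.

It remains to consider a step of R3. If the path is an initial segment of the branch, then $w$ is feasible by P2 and Lemma \ref{lem:reg}, and no step is taken. Otherwise the path first differs from the branch at an earlier sibling of some $v_i^*$. That node is not a last child, so the removal of entries stops at level $i$ or deeper. If the node itself is replaced, its successor is either an earlier sibling of $v_i^*$ or $v_i^*$ with register $I$. Thus P1 and P2 persist, and R3 never empties the stack. This contradicts the completion of the lap and proves the claim.

Now choose a true branch at random, selecting a true child uniformly at every level. By \eqref{eq:nodes}, it passes through a given true node of level $i$ with probability
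\[
(R_1\cdots R_i)^{-1}\le\eps_i^r .
\]
By the claim, these probabilities sum to at least $1$ over the marked true nodes. A mark M1 contributes at most $\eps_i^r\le\Delta_j^r$. A mark M2 contributes at most $\eps_{i-1}^r\le c\eps_i^{(1-\eta)r}$. Each update and each fault belongs to one lap and marks at most one node. Summing over the completed laps gives
\begin{equation}\label{eq:laps}
\mathcal L\le\sum_{j<J}\Delta_j^r+c\sum_{\rm faults}\eps_i^{(1-\eta)r}.
\end{equation}

Put $a=\min\{b,(1-\eta)r\}/c_1$. By \eqref{eq:fault}, the sums over faults in \eqref{eq:errors} and \eqref{eq:laps} are at most $c(1+\sum_{j<J}|d_j|^a)$. This proves \eqref{eq:gain}. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor:pe}]
By \eqref{eq:gain}, $\sum_jE_j^q<\infty$. Hence $E_j\to0$ and $\beta(\dist(\hat w_j,\mathcal E))\le E_j+c\Delta_j\to0$. Since $W$ is invertible, the least-squares fit of the initial state gives
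\[
\sup_{I_j}|\hat x-x|\le c\big(\Delta_j+|\hat w_j-w|^{\min\{k,1\}}\big).
\]
The last assertion follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We construct one output and one sequence of observer states along which every prediction is poor. We then show that some parameter value produces this record with very little disturbance.

The difficulty is that an observer can remember an input value and the response to it, and so rule out many parameter values. To prevent this, the input switches rapidly among more values than the observer can store. A small measurement noise hides everything except the average response.

\medskip\noindent\emph{Part 1.}
We start with two observations, which are also used in Section \ref{sec:example}.

First, let $A=-1$, $C=1$ and $\chi=\|P1\|>0$. If $\dot y=-y+s$ on $I_j$ with $s$ constant, then
\[
\mathcal R_j[\hat f_j]=s\,P1-P\int_j^te^{-(t-\tau)}\hat f_j(\tau)\,d\tau .
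\]
The last term is determined by $j$, $z_j$ and $u|_{I_j}$. Consequently, of any two values $s',s''$ of $s$, at least one gives
\begin{equation}\label{eq:two}
E_j\ge\chi|s'-s''|/2 .
\end{equation}

Second, for $\delta\in(0,1)$ the bounded set $Z$ contains a $\delta$-net $Z_\delta$ with
\begin{equation}\label{eq:net}
|Z_\delta|\le(c/\delta)^N .
\end{equation}
A round-off error of size at most $\delta$ moves any state into $Z_\delta$.

\medskip\noindent\emph{Part 2.}
The function $g$ is built from the following tables of signs.

\begin{lem}\label{lem:signs}
Let $\ell$ be a sufficiently large even integer, let $\mathcal A=\{1,\dots,2^{10\ell}\}$, and let $\Lambda$ be a set with $|\Lambda|\le2^{\ell^2}$. There are signs $H(i,\alpha,\lambda)\in\{-1,1\}$, for $1\le i\le\ell$, $\alpha\in\mathcal A$ and $\lambda\in\Lambda$, with the following property. For $\boldsymbol\alpha\in\mathcal A^\ell$ put
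\[
H_{\boldsymbol\alpha}(\lambda)=\sum_{i=1}^{\ell}H(i,\alpha_i,\lambda).
\]
If $s\in\{0,2\}$ and $\mathcal T\subset\mathcal A^\ell$ has density at least $2^{-\ell^2}$, then for all but at most $4^\ell$ points $\lambda\in\Lambda$ there is $\boldsymbol\alpha\in\mathcal T$ with $H_{\boldsymbol\alpha}(\lambda)=s$.
\end{lem}

For large even $\ell$ define
\[
M_\ell=2^{\lceil\ell^{7/4}\rceil},\qquad \eps_\ell=2^{-\ell^{3/2}}M_\ell^{-k},\qquad
\Lambda_\ell=\{1/M_\ell,2/M_\ell,\dots,1\}^p .
\]
These $\eps_\ell$ are unrelated to the scales of Section \ref{sec:def}. Lemma \ref{lem:signs} applies to $\Lambda_\ell$, and we suppress the dependence of $H$ on $\ell$.

Choose $\ell2^{10\ell}$ points $u_{i,\alpha}$ in the interval $(2^{-\ell},2^{1-\ell})$, at distance at least $2^{-12\ell}$ from each other and from its endpoints. Let $\psi:\R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. Put $\psi_p(\lambda)=\psi(\lambda_1)\cdots\psi(\lambda_p)$ and
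\[
g_\ell(\lambda,u)=\eps_\ell\sum_{i,\alpha}\ \sum_{\lambda'\in\Lambda_\ell}H(i,\alpha,\lambda')\,
\psi\big(2^{12\ell}(u-u_{i,\alpha})\big)\,\psi_p\big(M_\ell(\lambda-\lambda')\big),
\qquad g=\sum_\ell g_\ell .
\]
All the bumps have disjoint supports. For each fixed $j\ge0$, the bounds and the H\"older constant required of $\partial_u^jg_\ell$ by Assumption \ref{as:smooth} are at most a constant, depending on $j$, times
\[
\eps_\ell M_\ell^k\,2^{12\ell j}=2^{12\ell j-\ell^{3/2}}.
\]
These numbers are summable in $\ell$, so $g$ has the stated regularity. For $\lambda\in\Lambda_\ell$ we have $g(\lambda,u_{i,\alpha})=\eps_\ell H(i,\alpha,\lambda)$.

\medskip\noindent\emph{Part 3.}
Suppose that an observer of finite order satisfies \eqref{eq:gain}. Write $\eps=\eps_\ell$ and $\delta=\eps^{(q+1)/a}$. Since $\log(1/\eps)=O(\ell^{7/4})$, estimate \eqref{eq:net} gives $2|Z_\delta|\le2^{\ell^2}$ for large $\ell$.

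Fix an integer $\omega\ge4$. With each $\boldsymbol\alpha\in\mathcal A^\ell$ associate an input on a window as follows. The input has period $1/\omega$, and in each period it spends equal times at $u_{1,\alpha_1},\dots,u_{\ell,\alpha_\ell}$. For $\lambda\in\Lambda_\ell$, the mean of $g(\lambda,u(t))$ over a period is $(\eps/\ell)H_{\boldsymbol\alpha}(\lambda)$.

We define recursively states $z_j$, numbers $s_j\in\{0,2\}$, sets $\mathcal T_j\subset\mathcal A^\ell$, and an output $\bar y$ satisfying
\[
\bar y(0)=0,\qquad \dot{\bar y}=-\bar y+(\eps/\ell)s_j\quad\text{on }I_j .
\]
Suppose that $z_j$ and $\bar y(j)$ are defined. By \eqref{eq:two}, for each $\boldsymbol\alpha$ there is $s(\boldsymbol\alpha)\in\{0,2\}$ such that the associated input and output give $E_j\ge\chi\eps/\ell$. Let $z(\boldsymbol\alpha)\in Z_\delta$ be the resulting next state, after a round-off error of size at most $\delta$. The pair $(s(\boldsymbol\alpha),z(\boldsymbol\alpha))$ takes at most $2^{\ell^2}$ values. It is therefore constant on a set $\mathcal T_j$ of density at least $2^{-\ell^2}$. Define $(s_j,z_{j+1})$ to be this constant value.

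Call window $j$ \emph{bad} for $\lambda\in\Lambda_\ell$ if no $\boldsymbol\alpha\in\mathcal T_j$ has $H_{\boldsymbol\alpha}(\lambda)=s_j$. By Lemma \ref{lem:signs}, each window is bad for at most $4^\ell$ points. Given $J$, we can therefore choose $\lambda\in\Lambda_\ell$ for which at most $J4^\ell M_\ell^{-p}$ of the first $J$ windows are bad.

Run the system with this $\lambda$ and $x(0)=0$. In window $j$ use the input of some $\boldsymbol\alpha\in\mathcal T_j$, chosen with $H_{\boldsymbol\alpha}(\lambda)=s_j$ unless the window is bad. Take
\[
\xi=(\eps/\ell)\big(s_j-H_{\boldsymbol\alpha}(\lambda)\big)\quad\text{on }I_j,\qquad \nu=\bar y-x .
\]
Then $y=\bar y\in[0,1]$, so the trajectory is admissible. With the round-off errors chosen above, the observer passes through the states $z_j$, and $E_j\ge\chi\eps/\ell$ for every $j$.

We have $|\xi|\le2\eps$ in bad windows and $\xi=0$ in the others. The difference $e=x-\bar y$ satisfies $\dot e=-e+\varpi$, where $|\varpi|\le2\eps$ and $\varpi$ has zero integral over each period. The primitive of $\varpi$ is thus bounded by $2\eps/\omega$, and integration by parts gives $|\nu|=|e|\le4\eps/\omega$. Hence $\Delta_j\le3\eps$ in bad windows, and $\Delta_j\le4\eps/\omega$ in the others.

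Substitute these bounds into \eqref{eq:gain} and divide by $J$. Letting $J\to\infty$ and then $\omega\to\infty$, we get
\[
(\chi\eps/\ell)^q\le c\big((3\eps)^r4^\ell M_\ell^{-p}+\eps^{q+1}\big).
\]
As $\ell\to\infty$, the left-hand side is $\eps^{q+o(1)}$. The first term on the right is $\eps^{r+p/k+o(1)}$, and the second is negligible compared with the left-hand side. Therefore $q\ge r+p/k$. \hfill$\square$

\section{Discussion}\label{sec:disc}

\subsection{Lyapunov functions}

The negative results have a consequence that does not mention round-off. Suppose that there are uniformly bounded functions $V_j(z,x,w)\ge0$, uniformly H\"older in $z$ with exponent $a$, such that
\[
V_{j+1}\big(U_j(z,y,u),x(j+1),w\big)-V_j\big(z,x(j),w\big)\le-E_j^q+c\Delta_j^r
\]
for all $z\in Z$ and all admissible trajectories. A round-off error adds at most $c|d_j|^a$ to the left-hand side, and summation gives \eqref{eq:gain}. In the cases excluded by Theorems \ref{thm:lower} and \ref{thm:example}, no observer of finite order has such a Lyapunov function.

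\subsection{Observers with unlimited memory}

The restriction to finite order is essential. Consider the standard exponentially weighted forecaster \cite{CBL}. Its model is the average of $f(\cdot,w',y,u)$ with respect to the probability density $\rho_j$ on $\Omega$ proportional to $\exp(-\gamma\sum_{i<j}\|F_i(w')\|^2)$.

The residuals lie in a ball on which $F\mapsto e^{-\gamma\|F\|^2}$ is concave, provided $\gamma>0$ is small. Hence $e^{-\gamma E_j^2}\ge\int e^{-\gamma\|F_j\|^2}\rho_j\,dw'$. Multiplying these inequalities gives
\[
\sum_{j<J}E_j^2\le-\frac1\gamma\ln\int_\Omega e^{-\gamma\sum_{j<J}\|F_j(w')\|^2}dw'
\le c\Big(1+\ln J+\sum_{j<J}\Delta_j^2\Big).
\]
For the last step, restrict the integral to $|w'-w|^{\min\{k,1\}}\le1/J$. By Remark \ref{rem:avg}, no observer of finite order that tolerates round-off achieves this bound for \eqref{eq:example}, although Definition \ref{def:obs} allows it to average models in the same way.

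\subsection{Choice of parametrization}

Theorems \ref{thm:upper} and \ref{thm:lower} give a worst-case answer to the question raised in \cite{TSNL}. Among the representations of a model in the form \eqref{eq:sys}, the best exponent is guaranteed by the one with the smallest ratio $p/k$. No smaller threshold can be deduced from $p$ and $k$ alone.

The number $m$ of linear parameters affects the constants $a$ and $c$ but not the threshold. For example, in the absence of disturbances and round-off, any $q>p/k$ is available by taking $r$ small. There are then at most $c\eps^{-q}$ windows with $E_j>\eps$, for all $\eps>0$ simultaneously.

\section{Example}\label{sec:example}

We now prove Theorem \ref{thm:example}. Let $g(\lambda,u)$ be the nonlinearity in \eqref{eq:example}. The factor $e^{-|\ln u|^{3/2}}$ and its derivatives vanish at $u=0$ faster than any power of $u$, so $g$ is $C^\infty$ on $[0,1]\times[0,\frac12]$. Assumption \ref{as:smooth} holds for every $k$, and Theorem \ref{thm:upper} gives finite $(q,r)$-gain for every $q>r$.

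For the converse, fix a tolerance $\sigma\in(0,1)$. Say that $\lambda$ \emph{matches} a pair $(\alpha,s)$, where $\alpha$ is a positive integer and $s\in\{0,1\}$, if $|\cos(2\pi\alpha\lambda)-s|\le\sigma$.

\begin{lem}\label{lem:cos}
There is $\rho\in(0,1)$, depending only on $\sigma$, with the following property for all large $\ell$. Let $M=\lceil(4/\rho)^\ell\rceil$ and $\mathcal A=\{M^2+1,\dots,M^2+M\}$. Let $\boldsymbol s\in\{0,1\}^\ell$, and let $\mathcal T\subset\mathcal A^\ell$ have density greater than $2^{\ell-\sigma\ell^2}$. Then
\[
\int_0^1\min_{\boldsymbol\alpha\in\mathcal T}\big|\{i:\ \lambda\text{ does not match }(\alpha_i,s_i)\}\big|\,d\lambda\le2\sigma\ell .
\]
\end{lem}

Suppose that an observer of finite order satisfies \eqref{eq:gain} with $q\le r$. With $M$ as in the lemma, put
\[
\eps=e^{-(2\ln M)^{3/2}},\qquad \delta=\eps^{(r+1)/a}.
\]
For fixed $\sigma$, estimate \eqref{eq:net} gives $\log|Z_\delta|=O(\ell^{3/2})$.

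With $\alpha\in\mathcal A$ associate a smooth input on a window. It equals $M^{-2}$ near both ends, equals $1/\alpha$ except within $1/M$ of the ends, and stays between these two values. The two values differ by at most $M^{-3}$, so we can arrange that $|\dot u|\le1$. Along this input $|g|\le\eps$. Where $u=1/\alpha$, we have $g=\eps(1+o(1))\cos(2\pi\alpha\lambda)$ as $\ell\to\infty$, uniformly in $\alpha$.

Group the windows into blocks of $\ell$, and start from $y(0)=0$. Suppose that the observer state and the output are given at the start of a block. For $\boldsymbol\alpha\in\mathcal A^\ell$, apply the inputs associated with $\alpha_1,\dots,\alpha_\ell$ in turn. In the $i$th window let $\dot y=-y+\eps s_i$, choosing $s_i\in\{0,1\}$ by \eqref{eq:two} so that the prediction error is at least $\chi\eps/2$. Apply no round-off until the end of the block, and then round the state into $Z_\delta$.

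The sequence $\boldsymbol s$ and the rounded state are constant on a set $\mathcal T\subset\mathcal A^\ell$ of density at least $2^{-\ell}/|Z_\delta|$. Use these common values to define the output in the block and the observer state at its end, and continue with the next block. For large $\ell$ the density of $\mathcal T$ exceeds $2^{\ell-\sigma\ell^2}$, so Lemma \ref{lem:cos} applies in every block.

Let $J$ be a multiple of $\ell$. Summing the inequality of the lemma over the blocks, we find one $\lambda\in[0,1]$, and one $\boldsymbol\alpha\in\mathcal T$ in each block, such that at most $2\sigma J$ of the first $J$ windows are not matched. Run the system with this $\lambda$, these inputs, $x(0)=0$, $\nu=0$ and
\[
\xi(t)=\eps s_i-g(\lambda,u(t))\quad\text{in the $i$th window of each block.}
\]
Its output is the one constructed above and lies in $[0,1]$. Every prediction error is at least $\chi\eps/2$. We have $\Delta_j\le2\eps$ in all windows and, for large $\ell$, $\Delta_j\le2\sigma\eps$ in the matched ones.

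Divide \eqref{eq:gain} by $J\eps^r$, use $\eps^q\ge\eps^r$, and let $J\to\infty$. This gives
\[
(\chi/2)^q\le c\big((2\sigma)^r+2^{r+1}\sigma+\eps\big),
\]
where $c$ is the constant in \eqref{eq:gain}. Letting $\ell\to\infty$ and then $\sigma\to0$ yields a contradiction. \hfill$\square$

\section{Conclusion}\label{sec:concl}

For deterministic observers of finite order that tolerate round-off, $p$ nonlinear parameters of smoothness $k$ raise the worst-case critical exponent of the prediction error from $r$ to $r+p/k$. Linear parameters do not change it. Every larger exponent is attained without excitation and without a dead zone. The finite $L_2$ gain of the linear theory is already unattainable for a first-order $C^\infty$ system with one parameter.

The observer is a discontinuous hybrid system that stores information in the digits of its state, and we make no claim about its computational efficiency. Under persistent disturbances it bounds time averages of the error, whereas \cite{TSNL} obtains ultimate bounds from excitation and a known disturbance level. The negative results concern particular systems and do not prevent better performance on models with further structure. We have not settled the endpoint $q=r+p/k$ or the case of randomized observers.

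\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Every digit satisfies $0\le2s_i\zeta_i\le\zeta_{i-1}-2\zeta_i$. The levels deeper than $i$ therefore contribute between $0$ and $\zeta_i$ to a code. In particular, all codes lie in $[0,1]$. Two codes whose digits first differ at level $i$ are at least $2\zeta_i-\zeta_i=\zeta_i$ apart.

A node of level $i-1$ has at most $2\eps_i^{-r-p/k}$ children, and there are at most $(2\eps_i^{-3}+1)^{D^2}$ registers of level $i$. As $\eps_i\le1/2$, we get $2K_i\le\eps_i^{-c}$. Since $\log(1/\eps_i)$ grows geometrically, $\sum_{i'\le i}\log(1/\eps_{i'})\le c\log(1/\eps_i)$. Hence $\zeta_i\ge\eps_i^{c_1}$ for a constant $c_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Consider an update in window $j$, and put $\hat\mu=\mu(\hat w_j)$. By \eqref{eq:G}, \eqref{eq:round}, the definition of the level of a window, and the feasibility of $\hat w_j$,
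\[
\hat\mu^T\tilde G\hat\mu\ge E_j^2/\eps_i^2>\eps_i^{-2\eta}\ge\hat\mu^TS_i\hat\mu .
\]
The positive semidefinite matrix $S_i^{-1/2}\tilde GS_i^{-1/2}$ thus has an eigenvalue greater than $1$, so $\det(S_i+\tilde G)\ge2\det S_i$. Registers have determinants between $1$ and $\eps_i^{-3D}$. Hence there are at most $L_i-1$ consecutive updates without a reset.

If the register starts from $I$, a first reset would have to occur within the first $L_i$ updates. By \eqref{eq:G}, \eqref{eq:round} and \eqref{eq:n0}, the sum formed at any of these updates is at most
\[
\big(1+L_i(B^2\eps_i^{-2}+2D)\big)I\le\eps_i^{-3}I .
\]
So no reset occurs. From an arbitrary initial register there is therefore at most one reset, and there are at most $2L_i$ updates in all.

Now let the register be clean, and let the cube of its node contain $\lambda$. At each update $\hat\lambda_j$ lies in the same cube, so $|\lambda-\hat\lambda_j|^k\le\eps_i$. Also $\Delta_j\le\eps_i$. By \eqref{eq:G} and \eqref{eq:round}, each of the at most $L_i$ updates adds at most $4B^2+2D^2$ to $\mu(w)^TS_i\mu(w)$. The initial value is at most $D$, and the second inequality in \eqref{eq:n0} completes the proof.
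\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signs}]
We may assume $|\Lambda|>4^\ell$. Choose all signs independently and uniformly. Fix $s\in\{0,2\}$ and $Q\subset\Lambda$ with $|Q|=4^\ell$. Say that $\boldsymbol\alpha$ \emph{misses} if $H_{\boldsymbol\alpha}(\lambda)\ne s$ for all $\lambda\in Q$, and let $\varrho$ be the density of the tuples that miss. It suffices to find signs for which $\varrho<2^{-\ell^2}$ for all $s$ and $Q$.

Put $T=8^\ell$. The moment $\mathbb E\varrho^T$ is the probability that $T$ independent uniform tuples all miss. Reveal these tuples one at a time, together with the signs that they use. Call coordinate $i$ of a new tuple \emph{old} if its value has already appeared in coordinate $i$. Given the past, the coordinates are old independently, each with probability at most $T/|\mathcal A|=2^{-7\ell}$. The probability of more than $\ell/4$ old coordinates is therefore at most $2^{\ell-7\ell^2/4}$.

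Suppose that at most $\ell/4$ coordinates are old, and fix $\lambda\in Q$. To obtain $H_{\boldsymbol\alpha}(\lambda)=s$, the remaining signs, of which there are at least $3\ell/4$, must sum to a given integer of absolute value at most $\ell/4+2$. This integer has the right parity, since $\ell$ and $s$ are even. These signs have not yet been revealed, so the event has probability at least $2^{-\ell}$, independently for different $\lambda$. The tuple thus misses with probability at most $(1-2^{-\ell})^{4^\ell}\le e^{-2^\ell}$.

For large $\ell$, the conditional probability of a miss is consequently at most
\[
2^{\ell-7\ell^2/4}+e^{-2^\ell}\le2^{-\ell^2-1}.
\]
Thus $\mathbb E\varrho^T\le2^{-(\ell^2+1)T}$, and Markov's inequality gives $\mathbb P(\varrho\ge2^{-\ell^2})\le2^{-T}$. There are at most $2^{1+\ell^24^\ell}$ pairs $(s,Q)$, which is less than $2^T$ for large $\ell$. A union bound completes the proof.
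\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cos}]
For $s\in\{0,1\}$, the set $\{\tau\in\R/\mathbb Z:|\cos2\pi\tau-s|\le\sigma\}$ has nonempty interior. By uniform approximation, its indicator is bounded below by a real trigonometric polynomial $\phi_s$ with positive mean. Choose $\rho\in(0,1)$ so that both means are at least $2\rho$.

Let $Q\subset[0,1]$ have positive measure. Call $\alpha$ \emph{exceptional} for $(Q,s)$ if the points of $Q$ that match $(\alpha,s)$ have measure less than $\rho|Q|$. In this case $\int_Q\phi_s(\alpha\lambda)\,d\lambda<\rho|Q|$. Hence, for one of the finitely many nonzero frequencies $h$ of $\phi_s$,
\[
\Big|\int_Qe^{2\pi\mathrm i\,h\alpha\lambda}\,d\lambda\Big|\ge c_\sigma|Q|,
\]
where $c_\sigma>0$ depends only on $\sigma$. For fixed $h$, the squares of the left-hand sides sum over $\alpha$ to at most $|Q|$, by Bessel's inequality. There are therefore at most $c_\sigma'/|Q|$ exceptional values of $\alpha$, with $c_\sigma'$ depending only on $\sigma$.

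Let $Q_0$ be the set of $\lambda$ at which the integrand in the lemma exceeds $\sigma\ell$. The integrand is at most $\ell$, so it suffices to prove $|Q_0|\le\sigma$. Suppose that $|Q_0|>\sigma$. For $\boldsymbol\alpha\in\mathcal A^\ell$ define $Q_1,\dots,Q_\ell$ as follows. If $\alpha_i$ is exceptional for $(Q_{i-1},s_i)$, put $Q_i=Q_{i-1}$. Otherwise let $Q_i$ consist of the points of $Q_{i-1}$ that match $(\alpha_i,s_i)$. Then $|Q_i|\ge\rho^\ell\sigma$ for all $i$.

For uniformly random $\boldsymbol\alpha$ and large $\ell$, each step is exceptional with conditional probability at most $c_\sigma'/(M\rho^\ell\sigma)\le2^{-\ell}$. The tuples with more than $\sigma\ell$ exceptional steps thus have density at most $2^{\ell-\sigma\ell^2}$.

On the other hand, $Q_\ell$ is a nonempty subset of $Q_0$, and its points fail to match only at exceptional steps. By the definition of $Q_0$, every $\boldsymbol\alpha\in\mathcal T$ must have more than $\sigma\ell$ exceptional steps. This contradicts the assumed density of $\mathcal T$.
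\end{proof}

\end{document}
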